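# Rational Hilbert–Artin Certificates of Non-negativity in Singly Exponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The critical point method decides in singly exponential time whether a polynomial is non-negative, but it returns no algebraic certificate. Sums of squares modulo gradient ideals have singly exponential size, but they certify non-negativity only under additional assumptions. Hilbert–Artin identities need no assumption, but the best general bound on their degree has been a tower of five exponentials.

We prove that every non-negative integer polynomial in $n$ variables, of degree at most $d$ and bitsize $\tau$, is a quotient of two sums of squares with *rational* coefficients, of degree $d^{n^{O(1)}}$ and bitsize $\tau d^{n^{O(1)}}$. The polynomial may have real zeros and need not attain its infimum. A deterministic algorithm computes a rational certificate in $\tau^{O(1)}d^{n^{O(1)}}$ boolean operations. We obtain analogous results for the Positivstellensatz, with bounds singly exponential in the number of variables and inequalities.

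## 1. Introduction

Let $x=(x_1,\dots,x_n)$, and let $f\in\mathbb Z[x]$ have degree at most $d\ge2$ and coefficients of bitsize at most $\tau$. A *rational sum of squares* (SOS) is an expression $\sum c_iq_i^2$ with $c_i\in\mathbb Q_{>0}$ and $q_i\in\mathbb Q[x]$. We study the cost of proving that $f\ge0$ on $\mathbb R^n$ by an identity
$$\sigma_1 f=\sigma_0,\qquad \sigma_0,\sigma_1\text{ rational SOS},\quad \sigma_1\neq0. \tag{1.1}$$
Such an identity is checked by expanding both sides.

**Prior works.** Artin [1] proved that (1.1) exists for every non-negative $f$. Lombardi, Perrucci and Roy [15] bounded its degree by a tower of five exponentials, and did the same for the Positivstellensatz. Better bounds are known on surfaces [6]. For positive definite forms, Reznick [21] bounds the degree in terms of the minimum on the sphere, which can be doubly exponentially small. The known lower bounds on the degree are linear in $n$ for (1.1) [5] and exponential for the Positivstellensatz [12].

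A degree bound over the reals does not settle the bit complexity. Scheiderer [23] showed that a rational polynomial can be a real SOS without being a rational one. When a rational Gram matrix does exist, the general bounds on its bitsize are exponential in the size of the semidefinite program [16, 22]. Rounding methods [20] need a positive definite Gram matrix, which $\sigma_0$ cannot have if $f$ has a real zero.

Deciding non-negativity, in contrast, takes singly exponential time [3]. Parrilo [19] and Nie, Demmel and Sturmfels [18] used critical points to obtain SOS decompositions modulo the gradient ideal. Magron, Safey El Din and Vu [17] made these rational and of singly exponential bitsize when that ideal is radical and zero-dimensional. They certify non-negativity provided that $f$ attains its infimum. Baldi, Krick and Mourrain [2] treat finite semi-algebraic sets, and Bender, Kozhasov, Tsigaridas and Zhu [4] remove the assumptions by certifying a suitably perturbed polynomial. These methods do not produce an identity (1.1).

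**Contributions.** We show that the singly exponential bounds of [17] extend, with a larger exponent, to the identity (1.1) and to all non-negative polynomials.

- Every non-negative $f$ has a certificate (1.1) of degree $d^{n^{O(1)}}$ and total bitsize $\tau d^{n^{O(1)}}$ (Theorem 5.1).
- A deterministic algorithm computes a certificate (1.1), or reports that $f$ takes a negative value, in $\tau^{O(1)}d^{n^{O(1)}}$ boolean operations (Theorem 5.4).
- An infeasible system of equations, $s$ non-strict inequalities and one condition $q\ne0$ has a rational Positivstellensatz refutation with analogous bounds, where $n$ is replaced by $n+s$ (Theorem 6.2).

We work on the hypersurface $y^2+f=0$. Using critical values of a deformation of $f$, we construct a metric in which each point is far from its complex conjugate. This gives a degree bound over $\mathbb R$. The main arithmetic step then constructs a rational map over $\mathbb Q$, of controlled degree and height, from the hypersurface to a projective variety with no real point. This reduces the problem to a positive definite form, for which rounding is possible.

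Several tools are borrowed. The deformation is standard in the critical point method [3], and the recursion on polar curves is modelled on Canny's roadmaps [8]. Separating points with singular weights is the method of Hörmander and Bombieri [10, 14]. We round as in [20], and the algorithm rests on the ellipsoid method [13].

**Structure of the paper.** Section 2 fixes conventions. Section 3 constructs the metric. Section 4 treats real certificates and positive definite forms. Section 5 proves the main results, and Section 6 handles constraints. Three technical proofs are given in the appendix.

## 2. Preliminaries

We take $d$ even. The letter $E$ denotes a bound $d^{(n+1)^C}$, where $C$ is an absolute constant that may grow between occurrences. In particular, $E$ never depends on $\tau$.

An integer polynomial in $n^{O(1)}$ variables is *small* if its degree is at most $E$ and its bitsize is at most $\tau E$. It then has at most $E$ monomials. A rational polynomial is small if it is a small integer polynomial divided by an integer of bitsize at most $\tau E$. We use the following standard facts.

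**(P1)** For integer polynomials, smallness is preserved by composition, passing to a factor, sums of $2^E$ terms, products of $E$ terms, and determinants of order $E$. This covers subresultants and the kernel bases given by Cramer's rule.

**(P2)** The closure of the image of a variety of dimension $O(n)$ and degree at most $E$, under polynomials of degree at most $E$, has degree at most $E$. On a projective variety of dimension at most $k$ and degree at most $E$, there are $k+1$ linear forms with integer coefficients in $[0,E]$ and no common zero. Both statements follow from Bézout's inequality.

**(P3)** A small positive definite form is at least $2^{-\tau E}$ on the unit sphere. A small polynomial $h$ that is positive on $\mathbb R^n$ satisfies $h\ge2^{-\tau E}(1+|x|^2)^{-E}$.

Indeed, by quantifier elimination [3, Theorem 14.16], the minimum on the sphere is a root of a nonzero small polynomial. Likewise, $m(r)=\min_{|x|^2\le r}h$ satisfies a small equation $Q(r,m(r))=0$ with $Q(r,0)\not\equiv0$. Now apply Cauchy's root bound, in the second case at integers $r$ with $Q(r,0)\ne0$.

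The next lemma is proved in Appendix A.

**Lemma 2.1.** *Let $\alpha_1,\dots,\alpha_p$, with $p=O(n^2)$, be algebraic over $\mathbb Q(\varepsilon,x)$. Suppose that each $\alpha_i$ is a root of a nonzero polynomial $P_i(\varepsilon,x,\alpha_1,\dots,\alpha_{i-1},T)$, where $P_i$ is small. Then $\alpha_p$ is a root of a nonzero small polynomial in $\mathbb Z[\varepsilon,x][T]$.*

On complex projective space we use the metric $\operatorname{dist}(p,q)=|p\wedge q|/(|p||q|)$. The quantity $1-\operatorname{dist}^2$ is multiplicative under tensor products.

A continuous path $p:[0,1]\to\mathbb C^N$ is *symmetric* if $p(1)=\overline{p(0)}$. A symmetric path in $\mathbb C\setminus\{0\}$, with continuous argument $\theta$, has the *sign*
$$\exp\bigl(i(\theta(0)+\theta(1))/2\bigr)\in\{\pm1\}.$$
The sign is multiplicative and invariant under homotopy through such paths. On constant paths it is the usual sign.

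The following lemma, proved in Appendix B, allows us to order symmetric paths like real numbers.

**Lemma 2.2.** *Let $r_1,\dots,r_m$ be paths in $\mathbb C$ that are pairwise distinct at every time. Suppose that $r_j(1)=\overline{r_{\pi(j)}(0)}$ for a permutation $\pi$. Suppose also that every ratio $q=(r_i-r_j)/(r_k-r_l)$, with $i\ne j$ and $k\ne l$, satisfies*
$$|q(0)|\le2\ \Longrightarrow\ |q(s)-q(0)|\le\frac1{20m}\quad\text{for all }s. \tag{2.1}$$
*Then there are distinct points $r_j^\natural$, with $r^\natural_{\pi(j)}=\overline{r_j^\natural}$, and a continuous family of homeomorphisms $h_s$ of $\mathbb C$, equal to the identity outside a fixed disc, such that*
$$h_s(r_j^\natural)=r_j(s),\qquad h_1(\bar t)=\overline{h_0(t)}.$$
*If $\pi$ fixes $i\ne j$, then $r_i-r_j$ has the sign of the real number $r_i^\natural-r_j^\natural$.*

Until Section 5.2, $f$ is non-negative. If $f=cp^2$ with $c\in\mathbb Q$ and $p\in\mathbb Z[x]$, the required certificates exist by (P1), so we exclude this case. Then
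$$V=\{(x,y)\in\mathbb C^{n+1}:y^2+f(x)=0\}$$
is irreducible.

Suppose that $\sum c_i(a_i+b_iy)^2=0$ on $V$, where $c_i>0$ and $a_i,b_i\in\mathbb R[x]$ are not all zero. Then
$$f\sum c_ib_i^2=\sum c_ia_i^2, \tag{2.2}$$
and the $b_i$ are not all zero. It therefore suffices to find a nontrivial sum of squares that vanishes on $V$.

## 3. Critical values and conjugate points

**Theorem 3.1.** *There are a vector $g=(1,x)\otimes g_*$ of at most $2^E$ small polynomials in $\mathbb Z[x]$, a number $\delta\ge1/E$, and a nonzero multiple $\Theta_1\in\mathbb Z[x]$ of $f$ with the following properties. The vector $g$ has no zero on $V^\circ=V\cap\{\Theta_1\ne0\}$, and no symmetric path $z$ in $V^\circ$ satisfies*
$$\operatorname{dist}\bigl(g(z(s)),g(z(0))\bigr)<\delta\quad\text{for all }s. \tag{3.1}$$

Along such a path, $f=-y^2$ would have negative sign. We will minimize one variable at a time, as if the path were a real point, until we reach a real critical point with negative value.

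### 3.1. Polar curves

Let $\mathbb F$ be an algebraic closure of $\mathbb Q(\varepsilon,x)$, let $\xi=(x_1,\dots,x_n)\in\mathbb F^n$, and set
$$F(X)=f(X)+\varepsilon\sum_{j=1}^nX_j^{d+2}.$$
For $a\in\mathbb F^n$ and $1\le k\le l\le n$, define
$$\Gamma_{k,l}(a)=\{X\in\mathbb F^n:\ X_j=a_j\text{ for }j\notin[k,l],\ \ \partial_jF(X)=0\text{ for }k<j\le l\}.$$

In the free variables $X_k,\dots,X_l$, the polynomials
$$F-T-\frac1{d+2}\sum_{k<j\le l}X_j\partial_jF,\qquad \partial_jF\quad(k<j\le l)$$
have leading forms $\varepsilon X_k^{d+2}$ and $(d+2)\varepsilon X_j^{d+1}$. Hence they define a free algebra of rank at most $(d+2)^n$ over $\mathbb Q[\varepsilon^{\pm1},a,T]$, with $a$ regarded as indeterminate.

Let $\chi_j(T,X_j)$ be the characteristic polynomial of multiplication by $X_j$. The required normal forms take $O(nd)$ rounds of reduction. So $\chi_j$ is small in $(\varepsilon,a,T,X_j)$ after clearing a power of $\varepsilon$.

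Now fix $\Gamma=\Gamma_{k,l}(a)$, and let $\tilde\chi_j\in\mathbb F[T,X_j]$ be the monic squarefree part of $\chi_j$. Let $\operatorname{Crit}(\Gamma)$ be the set of roots of the discriminants $\operatorname{disc}_{X_j}\tilde\chi_j$, and put
$$S(\Gamma)=\{b\in\Gamma:F(b)\in\operatorname{Crit}(\Gamma)\}.$$
Every fibre of $F$ on $\Gamma$ is nonempty, so $F(S(\Gamma))=\operatorname{Crit}(\Gamma)$. Each element of $\operatorname{Crit}(\Gamma)$ is a root of the first principal subresultant coefficient of some pair $(\chi_j,\partial_{X_j}\chi_j)$ that is nonzero in $\mathbb F[T]$. In particular, $\#S(\Gamma)\le E$.

Define
$$\mathcal S_0=\{\xi\},\qquad \mathcal S_{r+1}=\mathcal S_r\cup\bigcup_{a\in\mathcal S_r,\ k\le l}S(\Gamma_{k,l}(a)),$$
and set $\mathcal S=\mathcal S_{2n+1}$ and $\mathcal A=F(\mathcal S)\cup\{0\}$. These sets are Galois stable, and $m=\#\mathcal A\le E$.

Each point of $\mathcal S$ is obtained by adjoining $O(n^2)$ successive roots of small polynomials. We can therefore apply Lemma 2.1 to every ratio of two nonzero differences of elements of $\mathcal A$. The product of the resulting polynomials is a nonzero small $\Psi\in\mathbb Z[\varepsilon,x,T]$ that vanishes at all these ratios. After division by a power of $\varepsilon$, we may assume that
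$$\psi(x,T):=\Psi(0,x,T)\ne0.$$

### 3.2. Construction of $g$ and $V^\circ$

Put
$$\mu=\deg_T\Psi,\qquad \kappa=\frac1{640m\mu^2},\qquad \delta=\frac1{4\mu}.$$
For each grid point $c\in\kappa\mathbb Z[i]$ with $|c|\le4$, let $g_c(x)$ be the coefficient vector of $\psi(x,c+\kappa T)$. Let $G=\bigotimes_cg_c$.

Conjugating coefficients permutes the entries of $G$. Hence the coefficientwise real and imaginary parts $(\operatorname{Re}G,\operatorname{Im}G)$ are the image of $G$ under a complex linear isometry. Let $g_*$ be this vector with denominators cleared, and let $g=(1,x)\otimes g_*$. Its entries are small, and (3.1) implies the same inequality for every $g_c$.

Let $\Lambda$ be the set of coordinates of the points of $\mathcal S$, and let $\mathbb L=\mathbb Q(\varepsilon,x)(\Lambda)$. This is a finite Galois extension. Choose a nonzero $\Theta\in\mathbb Z[\varepsilon,x]$ such that the integral closure $B$ of $\mathbb Q[\varepsilon,x,1/\Theta]$ in $\mathbb L$ is étale over that ring and has the following properties.

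- It contains $1/\varepsilon$ and $\Lambda$.
- For the curves used to define $\mathcal S$, it contains the coefficients of the $\tilde\chi_j$, and the leading coefficients of their discriminants are units.
- Every nonzero element among $\lambda-\lambda'$, $\partial_jF(b)$, $F(b)$ and $F(b)-F(b')$ is a unit, for $\lambda,\lambda'\in\Lambda$ and $b,b'\in\Lambda^n$.

No size bound on $\Theta$ is needed. Let $\Theta_1$ be the product of $f$, the lowest nonzero coefficient of $\Theta$ in $\varepsilon$, and a nonzero coefficient of $\psi$ in $T$. Then $g$ has no zero on $V^\circ$.

### 3.3. Proof of Theorem 3.1

Suppose that a symmetric path $z(s)=(x(s),y(s))$ in $V^\circ$ satisfies (3.1).

**Step 1: the ratios barely move.** Call a grid point $c$ *good* if it is at distance at least $4\mu\kappa$ from the roots of $\psi(x(0),\cdot)$. For such a point, normalize $g_c(x(0))$ to have constant coefficient $1$. Its other entries then have $\ell^1$-norm at most
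$$\Bigl(1+\frac1{4\mu}\Bigr)^\mu-1<0.3.$$

By (3.1), some multiple of $g_c(x(s))$ differs from this vector by at most $1.05\,\delta\sqrt{\mu+1}<0.4$ in $\ell^1$-norm. Its constant coefficient therefore still dominates the sum of the others. Thus $\psi(x(s),\cdot)$ has no zero in the compact set
$$U=\bigcup_{c\text{ good}}\{T:|T-c|\le\kappa\}.$$

Fix a real $\varepsilon_0>0$ so small that, for all $s$,

- $\Psi(\varepsilon_0,x(s),\cdot)$ has no zero in $U$;
- $\Theta(\varepsilon_0,x(s))\ne0$;
- $\varepsilon_0\bigl|\sum_jx_j(s)^{d+2}\bigr|<|y(s)|^2$.

Lift $(\varepsilon_0,x(s))$ to a continuous path of homomorphisms $\varphi_s:B\to\mathbb C$. Since $\varphi_1$ and $\overline{\varphi_0}$ agree on $\mathbb Q[\varepsilon,x]$, we have
$$\varphi_1=\overline{\varphi_0}\circ\gamma\quad\text{for some }\gamma\in\operatorname{Gal}(\mathbb L/\mathbb Q(\varepsilon,x)).$$
Below, *fixed* means fixed by $\gamma$. Fixed elements give symmetric paths.

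We claim that the paths $r_\alpha(s)=\varphi_s(\alpha)$, for $\alpha\in\mathcal A$, satisfy (2.1). Let $q$ be a ratio with $|q(0)|\le2$. There is a circle about $q(0)$, of radius below $1/(20m)$, that stays at distance at least $8\mu\kappa$ from the roots of $\psi(x(0),\cdot)$. Indeed, the excluded radii have measure at most $16\mu^2\kappa=1/(40m)$. This circle lies in $U$, so $q(s)$ cannot cross it.

Lemma 2.2 now provides homeomorphisms $h_s$ and points $\alpha^\natural$, and $\alpha^\natural$ is real exactly when $\alpha$ is fixed. The path $\varphi_s(F(\xi))$ has the sign of $-y(s)^2$, which is $-1$. Hence
$$F(\xi)^\natural<0^\natural. \tag{3.2}$$

**Step 2: descent on a curve.** Let $\Gamma=\Gamma_{k,l}(a)$ with $a\in\mathcal S_{2n}$ fixed, and let $b\in\Gamma\cap\mathcal S$ be fixed. We prove the following statement.

> There is a fixed $b'\in S(\Gamma)$ with $F(b')^\natural\le F(b)^\natural$. If $k=l$ and $\partial_kF(b)\ne0$, the inequality can be made strict.

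Let $\Gamma_s$ be the curve specialized by $\varphi_s$, and consider the proper map
$$\Pi:\{(s,X):X\in\Gamma_s\}\to[0,1]\times\mathbb C,\qquad (s,X)\mapsto(s,F(X)).$$
Away from $\varphi_s(\operatorname{Crit}(\Gamma))$, its source is a closed subset of the covering space defined by the specialized equations $\tilde\chi_j=0$. It is also an open subset. Indeed, the points of a fibre are the joint eigenvalues of continuously varying commuting matrices, so they vary continuously. Hence $\Pi$ is a covering there.

If $F(b)\in\operatorname{Crit}(\Gamma)$ and strictness is not required, take $b'=b$. In the remaining cases, $\Pi$ is a local homeomorphism along the path $\varphi_s(b)$. For the strict statement this follows from the implicit function theorem.

Let $t$ decrease from $F(b)^\natural$ along the real line. Lift the symmetric paths $s\mapsto h_s(t)$ to paths $w_t(s)\in\Gamma_s$, starting from $\varphi_s(b)$. Uniqueness of lifts shows that each $w_t$ is symmetric. The lifting continues until $t$ reaches $\alpha^\natural<F(b)^\natural$ for some fixed $\alpha\in\operatorname{Crit}(\Gamma)$.

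Suppose that this never happens. For very negative $t$ we have $F(w_t(s))=h_s(t)=t$. As $t\to-\infty$, the equations of $\Gamma_s$ give $w_{t,j}=o(|w_t|)$ for $j\ne k$, uniformly in $s$. Thus
$$\varepsilon_0w_{t,k}(s)^{d+2}/t\to1.$$
As $d$ is even, $w_{t,k}$ then avoids the real axis. This is impossible for a symmetric path.

So $t$ reaches some $\alpha^\natural$. The lift extends continuously to $t=\alpha^\natural$, because its cluster sets are connected and lie in finite fibres. Call the limit path $w$.

Each free coordinate of $w(s)$ is a root of $\varphi_s(\chi_j(\alpha,\cdot))$, and all roots of $\chi_j(\alpha,\cdot)$ lie in $\Lambda$. By the choice of units in $B$, we get $w(s)=\varphi_s(b')$ for a single $b'\in\Lambda^n$, and this point satisfies $b'\in\Gamma$ and $F(b')=\alpha$. Finally, symmetry gives $\varphi_0(\gamma b')=\varphi_0(b')$, so $b'$ is fixed.

**Step 3: descent to the gradient variety.** We prove the following by decreasing induction on $k$.

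> $(H_k)$ If $a\in\mathcal S_r$ is fixed and $r\le2k$, there is a fixed $b\in\mathcal S_{r+1}$ with $b_j=a_j$ for $j\le k$, with $\partial_jF(b)=0$ for $j>k$, and with $F(b)^\natural\le F(a)^\natural$.

For $k=n$, take $b=a$.

Assume $(H_k)$. Let $a\in\mathcal S_r$ be fixed with $r\le2k-2$, and put $\Gamma=\Gamma_{k,n}(a)$. By $(H_k)$ and Step 2, the set $S(\Gamma)\subset\mathcal S_{r+1}$ contains a fixed point whose value is at most $F(a)^\natural$. Among the fixed points of $S(\Gamma)$, choose $b$ with $F(b)^\natural$ least.

Suppose that $\partial_kF(b)\ne0$. Step 2 on the line $\Gamma_{k,k}(b)$ gives a fixed point of $\mathcal S_{r+2}$ with strictly smaller value. Applying $(H_k)$ to it returns us to $\Gamma$, and Step 2 then returns us to $S(\Gamma)$. Neither step increases the value, which contradicts the choice of $b$. Hence $\partial_kF(b)=0$, and $(H_{k-1})$ holds.

Apply $(H_0)$ to $\xi$. By (3.2), we obtain a fixed $b$ with $\nabla F(b)=0$ and $F(b)^\natural<0^\natural$. The gradient ideal of $f+\varepsilon_0\sum X_j^{d+2}$ is zero-dimensional, so the symmetric path $\varphi_s(b)$ is constant. It is therefore a real point at which this polynomial is negative. This contradicts $f\ge0$. ∎

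## 4. Real certificates and positive definite forms

### 4.1. A degree bound over the reals

The manifold $V^\circ$ is Stein, and $x$ is a system of local coordinates on it. We integrate against Lebesgue measure in $x$.

We use Hörmander's theorem in the following form [14], [10, Chapter VIII]. Suppose that $\phi_0$ is smooth and strictly plurisubharmonic, $\phi-\phi_0$ is plurisubharmonic, and $\beta$ is a $\bar\partial$-closed $(0,1)$-form. If the right side below is finite, then $\bar\partial u=\beta$ has a solution with
$$\int|u|^2e^{-\phi}\le\int|\beta|^2_{i\partial\bar\partial\phi_0}e^{-\phi}.$$

**Lemma 4.1.** *There is a vector $W$ of polynomials in $\mathbb R[x,y]$, of degree at most $E$, that defines a generically finite map from $V$ to projective space and satisfies $\operatorname{dist}(W(z),W(\bar z))\ge1/E$ on a dense Zariski open subset of $V$.*

*Proof.* Let $H$ be the space of holomorphic functions on $V^\circ$ with
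$$\|a\|^2=\int|a|^2|g|^{-4n-2}<\infty.$$
It is nonzero, since it contains the $(2n+1)$-th powers of the entries of $g_*$.

Write $a\in H$ as $a_0(x)+a_1(x)y$. Both $a_0$ and $fa_1$ are square integrable against $(1+|x|)^{-E}$. They therefore extend across $\Theta_1=0$ and are polynomials of degree at most $E$. Thus $H$ is finite-dimensional. It is also stable under conjugation, so it has a real orthonormal basis, which we view as a vector $R$. Set $W=fR\otimes g$.

Let $z\in V^\circ$ with $R(z)\ne0$, and put $p=g(z)/|g(z)|$. If $\operatorname{dist}(p,\bar p)>\delta/4$, there is nothing to prove.

Otherwise, let $\Omega$ be the connected component of $\{\operatorname{dist}(g,p)<\delta\}\subset V^\circ$ that contains $z$. By Theorem 3.1, $\bar z\notin\Omega$. On $\Omega$, let $\chi$ be a smooth cutoff function of $\operatorname{dist}(g,p)$, equal to $1$ below $\delta/2$ and to $0$ above $3\delta/4$. Extend it by zero. With $\phi_0=\log|g|^2$, we may arrange that $|\bar\partial\chi|_{i\partial\bar\partial\phi_0}=O(1/\delta)$.

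Choose $a\in H$ with $\|a\|=1$ and $a(z)=|R(z)|$. Solve $\bar\partial u=a\,\bar\partial\chi$ with the weight
$$\phi=\phi_0+n\log|g\wedge p|^2+n\log|g\wedge\bar p|^2.$$
We have $e^{-\phi}\ge|g|^{-4n-2}$ everywhere. On the support of $\bar\partial\chi$ we have $e^{-\phi}\le(4/\delta)^{4n}|g|^{-4n-2}$. Hence $\|u\|\le E$. Moreover, $u$ is holomorphic near $z$ and $\bar z$, where $e^{-\phi}$ is not integrable, so it vanishes at both points.

The function $\chi a-u\in H$ thus has norm at most $E$, takes the value $|R(z)|$ at $z$, and vanishes at $\bar z$. By Cauchy–Schwarz, $|R(z)-\lambda R(\bar z)|\ge|R(z)|/E$ for every $\lambda\in\mathbb C$. ∎

**Theorem 4.2.** *There is a nonzero real SOS $\sigma$ of degree at most $E$ such that $\sigma f$ is a real SOS.*

*Proof.* Let $Z$ be the closure of the image of $W^{\otimes N}$. It has dimension $n$ and degree $M\le(NE)^n$. Write $w$ for the coordinates of its ambient space, and let $h=\sum w_i^2$. Since $1-\operatorname{dist}(w,\bar w)^2=|h(w)|^2/|w|^4$, Lemma 4.1 gives
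$$|h(w)|\le(1-1/E)^N|w|^2$$
on the cone over $Z$.

Choose complex linear forms $\ell_0,\dots,\ell_n$ of norm one that maximize the modulus of the Chow form $\operatorname{Ch}$ of $Z$. They have no common zero on $Z$. For a unit vector $w$ in the cone, put $\eta=\max_i|\ell_i(w)|$, and take a linear form $\ell$ of norm one with $\ell(w)=1$. The polynomial
$$P(\lambda)=\operatorname{Ch}\bigl((\ell_i-\lambda\ell_i(w)\ell)_{i}\bigr)$$
vanishes at $\lambda=1$ and satisfies $|P(\lambda)|\le|P(0)|\exp((n+1)M\eta|\lambda|)$. Jensen's formula gives
$$\eta\ge\frac1{3(n+1)M}.$$

The forms $\ell_i$ define a finite map of degree $M$ from the cone to $\mathbb C^{n+1}$. The characteristic polynomial of $h$ for this map gives a relation
$$h^M+\sum_{j=1}^Mc_j(\ell_0,\dots,\ell_n)\,h^{M-j}=0 \tag{4.1}$$
on the cone, where $c_j$ is a form of degree $2j$.

Above the unit polytorus we have $|h|\le\rho:=9(n+1)^2M^2(1-1/E)^N$. So the coefficients of $c_j$ have $\ell^1$-norm at most $((n+1)^2M\rho)^j$. For a suitable $N\le E$, these norms sum to at most $1/2$.

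Below, a bar denotes conjugation of coefficients. Each $h-\ell_i\bar\ell_i$ is an SOS. Hence so is $h^j-A\bar A$ whenever $A$ is a product of $j$ of the $\ell_i$. For two such products $A,A'$ and $|\zeta|=1$, the identity
$$2\bigl(h^j+\operatorname{Re}(\zeta AA')\bigr)=(h^j-A\bar A)+(h^j-A'\bar A')+(\zeta A+\bar A')(\bar\zeta\bar A+A')$$
shows that its left side is an SOS.

The real part of the left side of (4.1) is therefore $h^M/2$ plus an SOS. Substituting $W^{\otimes N}$ gives a nontrivial sum of squares of degree at most $E$ that vanishes on $V$. We conclude by (2.2). ∎

### 4.2. Bitsize for positive definite forms

**Proposition 4.3.** *Let $G\in\mathbb Z[v_0,\dots,v_{2n+1}]$ be a small positive definite form. Some polynomial multiple of $G$ equals $\sum c_iq_i^2$, where the $c_i\in\mathbb Q_{>0}$ and the $q_i\in\mathbb Q[v]$ are small, and the $q_i$ form a basis of the forms of their degree.*

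*Proof.* Let $\deg G=2k$. By (P3), $G_0=G-\rho|v|^{2k}$ is non-negative for some $\rho=2^{-\tau E}$. Apply Theorem 4.2 to its dehomogenization, after clearing denominators. We obtain a nonzero SOS form $\sigma=\sum p_i^2$, of degree $2D\le E$, such that $\sigma G_0$ is an SOS. We have no control yet on its coefficients, and we obtain it by averaging.

Normalize $\sigma$ so that its maximum on the unit sphere is $\sigma(w)=1$. Put $p=\sum p_i(w)p_i$. Then $p(w)=1$, and $\sigma-p^2$ is an SOS.

Let $A$ range over the matrices $I+\eta N$, where $N$ has entries in $\{0,\dots,D\}$ and $\eta=2^{-\tau E}$ is sufficiently small. There are at most $E$ such matrices. The form $|v|^{2k}$ has a diagonal Gram matrix $\succeq I$, so
$$\tfrac\rho2|v|^{2k}+G_0(v)-G_0(Av)$$
is an SOS. Consequently, with $\sigma^*=\sum_A\sigma(Av)$, the form $\sigma^*\cdot(G-\frac\rho2|v|^{2k})$ is an SOS.

We now interpolate in the entries of $A$. For $\ell\in\{0,\dots,D\}^{2n+2}$, this expresses $p(w\ell^Tv)=(\ell^Tv)^D$ as a linear combination of the $p(Av)$, with coefficients of modulus at most $2^{\tau E}$. Interpolation in $\ell$ gives the same for every monomial of degree $D$. By Lagrange's identity,
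$$\sigma^*-2^{-\tau E}\sum_{|\alpha|=D}v^{2\alpha}$$
is an SOS. Hence $\sigma^*G$ has a Gram matrix $Q\succeq2^{-\tau E}I$.

The forms $\sigma^*$ and $\sigma^*G$ are at most $2^{\tau E}$ on the sphere. By interpolation, the same bound holds for the coefficients of $\sigma^*$ and, since $Q\succeq0$, for the entries of $Q$.

Round $\sigma^*$ and $Q$ to $\tau E$ binary places, obtaining $\tilde\sigma$ and $\tilde Q$. The difference between $\tilde\sigma G$ and the form represented by $\tilde Q$ has tiny dyadic coefficients. Absorb each of them into a corresponding diagonal entry or symmetric pair of entries of $\tilde Q$. With enough places, the result is a positive definite Gram matrix of $\tilde\sigma G$ with small rational entries. Its $LDL^T$ factorization is small by (P1). ∎

## 5. Hilbert–Artin certificates over the rationals

### 5.1. The existence of a certificate of singly exponential bitsize

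**Theorem 5.1.** *Every non-negative $f\in\mathbb Z[x]$ of degree at most $d$ and bitsize at most $\tau$ has a certificate (1.1) with at most $E$ squares, of degree at most $E$ and bitsize at most $\tau E$.*

We deduce this from the next proposition, which removes the difficulty caused by the real zeros of $f$.

**Proposition 5.2.** *There are small $v_0,\dots,v_{2n+1}\in\mathbb Z[x,y]$, not all zero on $V$, such that the closure of the image of $V$ in $\mathbb P^{2n+1}$ has no real point.*

*Proof.* **Step 1: a normal model.** Let $Y_0$ be the closure of $g(V^\circ)$. By (P2), there are small linear combinations $u=(u_0,\dots,u_n)$ of the entries of $g$ that define a finite map $Y_0\to\mathbb P^n$. Let $Y$ be the normalization of $\mathbb P^n$ in $\mathbb Q(V)$. It is birational to $V$, and $g$ extends to a morphism $Y\to Y_0$.

We claim that $Y(\mathbb R)=\emptyset$. Otherwise, a real point has a connected open neighbourhood $U$ in $Y(\mathbb C)$ whose image under $g$ has diameter less than $\delta$. Shrink $V^\circ$ over $\mathbb Q$ to an open subset of $Y$. By normality, $U\cap V^\circ$ is connected [11]. It contains a pair $z,\bar z$, which contradicts Theorem 3.1.

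We have no size bound for an embedding of $Y$. The next two steps instead construct small rational maps that separate the points in the fibres of $Y\to\mathbb P^n$.

**Step 2: integral functions on curves.** The degree $M$ of $Y\to\mathbb P^n$ satisfies $2\le M\le E$. Some integer combination $\lambda$ of $x_1,\dots,x_n,y$, with coefficients at most $M^2$, is a primitive element. Its minimal equation has the form $\sum_{j\le M}c_j(u)\lambda^j=0$, where the $c_j$ are forms of a common positive degree. They are small by (P2) and (P1).

The element $\omega=c_M(u)\lambda$ satisfies a small monic equation $p(u,\omega)=0$. Its discriminant $\Delta(u)$ is a nonzero small form, of some degree $N\ge1$. After a small invertible linear change of $u$, we may assume that $\Delta$ is nonzero at all coordinate points.

Work in one of the $n+1$ standard affine charts, with coordinates $(b,t)\in\mathbb C^{n-1}\times\mathbb C$. There $\Delta$ has degree $N$ in $t$, with constant leading coefficient. We will use the usual discriminant formula: if a function on the covering is locally bounded, then its product with $\Delta$ has locally bounded coordinates in the basis $1,\omega,\dots,\omega^{M-1}$.

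Let $\mathcal P$ be the space of complex polynomials $P(t,\omega)$ with $\deg_tP\le N$ and $\deg_\omega P<M$. Let $H_b\subset\mathcal P$ consist of those $P$ for which $P/\Delta(b,t)$ is bounded, over bounded sets of $t$, on the curve $\{p(b,t,\omega)=0,\ \Delta\ne0\}$. The following lemma is proved in Appendix C.

**Lemma 5.3.** *There are small integer polynomials $P_1,\dots,P_r$ in $(b,t,\omega)$ that form a basis of $H_b$ for all $b$ in a dense Zariski open set.*

For a general point $z=(b,t,\omega)$, let
$$\mathcal L(z)=\{(P,\,P(t,\omega)/\Delta(b,t)):P\in H_b\}\subset\mathcal P\oplus\mathbb C.$$
By Lemma 5.3 and (P1), the Plücker coordinates of $\mathcal L$ are, after clearing denominators, at most $2^E$ small polynomials in $\mathbb Z[x,y]$.

**Step 3: separation.** Let $\zeta\ne\zeta'$ be points of $Y(\mathbb C)$ above the same point $(b_0,t_0)$ of the chart. Let $z_\nu\to\zeta$ and $z'_\nu\to\zeta'$ be sequences of general points. We claim that $\mathcal L(z_\nu)$ and $\mathcal L(z'_\nu)$ cannot have the same limit in the Grassmannian.

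Over a small polydisc about $(b_0,t_0)$, the points $\zeta$ and $\zeta'$ lie in different connected components of $Y$. Let $\mathbf 1$ be the indicator function of the component of $\zeta$. By the discriminant formula and Riemann's extension theorem,
$$\Delta\cdot\mathbf 1=\sum_{j<M}a_j(b,t)\omega^j$$
with holomorphic $a_j$.

Choose a smaller disc $D$ about $t_0$ such that $\Delta(b,t)\ne0$ for $t\in\partial D$ and $b$ near $b_0$. Put $W_b(t)=(t-t_0)\Delta(b,t)$, and define
$$P_b(t,\omega)=\sum_{j<M}\frac{\omega^j}{2\pi i}\oint_{\partial D}a_j(b,t')\,\frac{W_b(t')-W_b(t)}{W_b(t')\,(t'-t)}\,dt'.$$
Then $P_b\in\mathcal P$ depends continuously on $b$. Cauchy's formula gives
$$\frac{P_b}{\Delta}=\begin{cases}\mathbf 1-(t-t_0)J,&t\in D,\\ -(t-t_0)J,&t\notin\overline D,\end{cases}$$
where $J$ is a polynomial in $\omega$ whose coefficients are holomorphic in $(b,t)$ for $t\notin\partial D$. Hence $P_b\in H_b$. Moreover, $P_b/\Delta$ tends to $1$ along $z_\nu$ and to $0$ along $z'_\nu$.

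A common limit would thus contain $(P_{b_0},1)$ and $(P_{b_0},0)$, and hence $(0,1)$. On the other hand, the maximum principle over $D$ gives
$$|(P/\Delta)(z_\nu)|\le C\|P\|\qquad(P\in H_{b_\nu}),$$
with $C$ independent of $\nu$. So $(0,1)$ does not lie in the limit, and the claim follows.

**Step 4: projection.** Form the tensor product of $u$ and the Plücker vectors for all $n+1$ charts. Let $Z_1$ be the closure of its image.

A real point of $Z_1$ would be the limit of the images of general points $z_\nu$, and also of the images of the $\bar z_\nu$. Pass to a subsequence with $z_\nu\to\zeta\in Y(\mathbb C)$. By Step 1, $\zeta\ne\bar\zeta$, and both points lie above the same point of $\mathbb P^n$. This contradicts Step 3. Hence $Z_1(\mathbb R)=\emptyset$.

The secant variety of $Z_1$ has dimension at most $2n+1$ and degree at most $E$. By (P2), there are $2n+2$ linear forms with small integer coefficients and no common zero on it. They define an injective morphism on $Z_1$ that commutes with conjugation, so its image has no real point. Their pullbacks to $V$ are the required $v_i$. ∎

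*Proof of Theorem 5.1.* Let $Z\subset\mathbb P^{2n+1}$ be the variety given by Proposition 5.2. It has degree $k\le E$, so it is the zero set of the forms of degree $k$ that vanish on it. These forms are the solutions of a linear system of size at most $E$ with small coefficients. They therefore have a small integer basis $G_1,\dots,G_r$.

The form $G=\sum G_j^2$ is small and positive definite, and $G(v)=0$ on $V$. Proposition 4.3 gives $\sum c_iq_i(v)^2=0$ on $V$. The $q_i$ span all forms of their degree, so the $q_i(v)$ are not all zero. Reducing them modulo $y^2+f$ and applying (2.2) gives the certificate. ∎

### 5.2. Description of the algorithm

The algorithm uses only the bounds of Theorem 5.1, and does not repeat its construction. Let $\mathbf m$ be the vector of monomials up to the degree bound of that theorem. Consider the convex set
$$\mathcal K=\{(Q_0,Q_1):\ Q_0,Q_1\succeq0,\ \operatorname{tr}Q_1=1,\ f\,\mathbf m^TQ_1\mathbf m=\mathbf m^TQ_0\mathbf m\}.$$
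If $f\ge0$, then $\mathcal K$ contains a rational point of encoding length at most $L=\tau E$. Otherwise $\mathcal K$ is empty.

Given a rational pair of symmetric matrices, we can test the linear equations and perform symmetric Gaussian elimination. In polynomial time, this either confirms membership in $\mathcal K$ or gives a rational linear inequality that holds on $\mathcal K$ and is violated by the pair.

We combine this test with the following result [13, Theorem 6.4.1]. Suppose that a polyhedron is defined by inequalities of encoding length at most a known $\phi$, and is given by a strong separation oracle. Then one can find a point in it, or conclude that it is empty, in oracle time polynomial in $\phi$ and the dimension.

> **Algorithm 1** (`sosartin`)
>
> **Input:** $f\in\mathbb Z[x]$.
>
> **Output:** a certificate (1.1), or "$f$ takes a negative value".
>
> 1. Form the equations of $\mathcal K$. Choose $\phi=\tau E$ large enough to describe any single point of encoding length $L$.
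> 2. Run the algorithm of [13, Theorem 6.4.1] with parameter $\phi$. Answer each query outside $\mathcal K$ with a separating inequality. Stop as soon as a queried or returned point lies in $\mathcal K$.
> 3. If no such point is found, return "$f$ takes a negative value".
> 4. Otherwise, compute the $LDL^T$ factorizations of $Q_0$ and $Q_1$, and return the resulting sums of squares.

### 5.3. Bit complexity analysis

**Theorem 5.4.** *On input $f\in\mathbb Z[x]$ of degree at most $d$ and bitsize at most $\tau$, Algorithm 1 is correct and uses $\tau^{O(1)}d^{n^{O(1)}}$ boolean operations.*

*Proof.* Suppose that $f\ge0$, and let $Q^*\in\mathcal K$ have encoding length at most $L$. Until Step 2 stops, each answer it gives is a valid answer of a separation oracle for the polyhedron $\{Q^*\}$. Hence, within the stated polynomial bound, it either queries a point of $\mathcal K$ or returns $Q^*$.

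If $f$ takes a negative value, the same argument applies to the empty polyhedron.

The dimension is at most $E$, and all steps take time polynomial in $\tau E$. ∎

## 6. The constrained case

We first show that, for a strictly positive polynomial, the real zeros of the multiplier can be removed.

**Proposition 6.1.** *Let $h\in\mathbb Z[x]$ have degree at most $d$ and bitsize at most $\tau$, and suppose that $h>0$ on $\mathbb R^n$. Then $\sigma h=1+\sigma'$ for rational SOS $\sigma,\sigma'$ that satisfy the bounds of Theorem 5.1. An identity of this form can be computed in $\tau^{O(1)}E$ boolean operations.*

*Proof.* Put $\theta=1+|x|^2$. By (P3), we may multiply $h$ by $2^{\tau E}\theta^E$ and assume that $h\ge1$. Let $k\le E$ be a positive bound on its degree.

Let $\Sigma$ be the cone of rational SOS divided by powers of $\theta$. Theorem 5.1 gives a nonzero rational SOS $\sigma_1$, of degree $D\le E$, such that $\sigma_1\cdot(h-1)$ is a rational SOS.

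For $a\in\{0,\dots,D\}^n$, set $\Phi_a(x)=x+\eta a/\theta^k$. Then $\theta^{k^2}(h-h\circ\Phi_a)$ is a polynomial of degree at most $2k^2$, with coefficients of modulus at most $\eta2^{\tau E}$. The polynomial $\theta^{k^2}$ has a diagonal Gram matrix $\succeq I$. Hence, for a suitable $\eta=2^{-\tau E}$,
$$\tfrac12+h-h\circ\Phi_a\in\Sigma.$$
Since $h-\frac12=(h-1)\circ\Phi_a+(\frac12+h-h\circ\Phi_a)$, the function $\sigma^*=\sum_a\sigma_1\circ\Phi_a$ satisfies
$$\sigma^*h-\tfrac12\sigma^*\in\Sigma.$$

Let $cp^2$ be a nonzero term of $\sigma_1$, and let $p_\alpha x^\alpha$ be a term of $p$ of maximal degree. Taking finite differences gives
$$\sum_{a\le\alpha}(-1)^{|\alpha-a|}\binom\alpha a\,p\circ\Phi_a=\alpha!\,p_\alpha\,(\eta/\theta^k)^{|\alpha|}.$$
By Lagrange's identity, $\sigma^*-c'\theta^{-2k|\alpha|}\in\Sigma$ for some small rational $c'>0$.

Multiply by $2/c'$ and by a power of $\theta$ that clears denominators. Every power of $\theta$ is $1$ plus an SOS, so we obtain the required identity. All steps preserve smallness. They take polynomial time once Algorithm 1 has produced $\sigma_1$. ∎

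**Theorem 6.2.** *Let $h_1,\dots,h_r,g_1,\dots,g_s,q\in\mathbb Z[x]$ have degree at most $d$ and bitsize at most $\tau$. Suppose that the system*
$$h_1=\dots=h_r=0,\qquad g_1,\dots,g_s\ge0,\qquad q\ne0$$
*has no real solution, and write $E'=d^{(n+s+1)^{O(1)}}$. Then there is an identity*
$$q^{2N}+\sum_{J\subset\{1,\dots,s\}}\sigma_J\prod_{j\in J}g_j=\sum_{i=1}^r\phi_ih_i,$$
*with rational SOS $\sigma_J$ and with $\phi_i\in\mathbb Q[x]$, of degree at most $E'$ and bitsize at most $(\tau+\log(r+1))E'$. An identity of this form can be computed in $(\tau+r)^{O(1)}E'$ boolean operations.*

*Proof.* The polynomial
$$h=\sum_ih_i^2+\sum_j(g_j-u_j^2)^2+(1-qw)^2$$
is positive on $\mathbb R^{n+s+1}$. Proposition 6.1 gives $\sigma h=1+\sigma'$.

Reduce this identity modulo the relations $u_j^2=g_j$, and keep the component free of the $u_j$. This sends a square $(\sum_Jp_Ju^J)^2$ to $\sum_Jp_J^2\prod_{j\in J}g_j$. Finally, substitute $w=1/q$ and multiply by an even power of $q$. The case $q=0$ is trivial. ∎

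**Remark 6.3.** Adding the conditions $-f\ge0$ and $f\ne0$ to a system of equations and non-strict inequalities gives certificates of non-negativity on basic closed semi-algebraic sets, with no compactness assumption. On $\mathbb R^n$ one obtains $\sigma_1f=f^{2N}+\sigma_0$, so the real zeros of $\sigma_1$ are zeros of $f$.

## Conclusions and perspectives

Exact rational certificates of non-negativity can be produced in singly exponential time for every non-negative integer polynomial. For the Positivstellensatz, exponential degrees are unavoidable [12].

We have not computed the constant in the exponent $n^{O(1)}$, and the algorithm has not been implemented. Two questions remain. The first is whether (1.1) can reach the size $\tau d^{O(n)}$ of the gradient certificates of [17]. The second is whether the dependence on $s$ in Theorem 6.2 can be made polynomial for fixed $n$.

## Appendix A. Proof of Lemma 2.1

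We eliminate the $\alpha_i$ in decreasing order, using a perturbed resultant as in [9]. Suppose that $Q(\varepsilon,x,\alpha_1,\dots,\alpha_i,T)$ is a nonzero polynomial in $T$ that vanishes at $\alpha_p$. Initially, $i=p-1$ and $Q=P_p$.

Truncate $P_i$ so that its leading coefficient does not vanish at $(\alpha_1,\dots,\alpha_{i-1})$. With a new variable $\eta$, take the resultant of $P_i$ and $Q+\eta$ with respect to the variable representing $\alpha_i$. At $(\alpha_1,\dots,\alpha_{i-1})$, it equals a nonzero constant times
$$\prod_{\alpha'}\bigl(Q(\varepsilon,x,\alpha_1,\dots,\alpha_{i-1},\alpha',T)+\eta\bigr),$$
where $\alpha'$ runs over the roots of $P_i$ with multiplicity.

The lowest nonzero coefficient of this product in $\eta$ is the product of those $Q(\dots,\alpha',T)$ that are nonzero. One of them vanishes at $\alpha_p$. We take the corresponding coefficient of the resultant as the new $Q$.

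Each step multiplies the degree and bitsize bounds by at most one fixed $E$. There are $O(n^2)$ steps, so the final polynomial is small. ∎

## Appendix B. Proof of Lemma 2.2

Put $\delta=1/(20m)$. For an ordered pair $e=(i,j)$ with $i\ne j$, write
$$d_e(s)=r_i(s)-r_j(s)=d_e(0)\exp\ell_e(s),$$
with $\ell_e$ continuous and $\ell_e(0)=0$. Set $L_e=\ell_e(1)$. Note that $d_e(1)=\overline{d_{\pi e}(0)}$.

**The permutation is an involution.** By (2.1), the inequality $|d_{e'}(0)|\le|d_e(0)|$ implies $|d_{e'}(1)|\le(1+\delta)|d_e(1)|$. The multisets of lengths at times $0$ and $1$ coincide. Counting the pairs no longer than $e$, and then those no shorter than $e$, gives
$$(1+\delta)^{-1}\le|d_e(1)/d_e(0)|\le1+\delta.$$
So $|\operatorname{Re}L_e|\le\delta$. Applying (2.1) to $d_{\pi e}/d_e$ gives $|L_{\pi e}-L_e|\le2\delta$. Therefore
$$|L_e+\overline{L_{\pi e}}|\le4\delta. \tag{B.1}$$

We also have $d_{\pi^2e}(0)=d_e(0)\exp(L_e+\overline{L_{\pi e}})$. If $\pi^2$ had a nontrivial cycle, the successive differences around it would sum to zero. Their arguments, however, lie within $4m\delta=1/5$ of the first one. Hence $\pi^2=1$.

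It follows that $\iota(r)_j=\overline{r_{\pi(j)}}$ defines an involution of the space of configurations of $m$ distinct points, and $r(1)=\iota r(0)$.

**The path can be contracted.** Let $\mathcal T$ be a minimal spanning tree of the points $r_j(0)$. For $\lambda\in[0,1]$, put
$$D_e(s,\lambda)=d_e(0)\exp\bigl((1-\lambda)\ell_e(s)+\lambda L_e/2\bigr).$$
Let $R(s,\lambda)\in\mathbb C^m$ have first coordinate $(1-\lambda)r_1(s)$ and difference $D_a(s,\lambda)$ along each edge $a$ of $\mathcal T$. Then $R(s,0)=r(s)$, and $R(s,1)$ does not depend on $s$.

For any pair $e$, write $d_e=\sum_ad_a$ along the path in $\mathcal T$ that joins its ends. The ratios $q_a=d_a/d_e$ satisfy $\sum_aq_a(0)=1$, and $|q_a(0)|\le1$ by minimality of $\mathcal T$. The logarithm of $D_a/D_e$ is a convex combination of $\log q_a(s)$, $\log q_a(0)$ and $\log q_a(1)$. There are two cases.

- If $|q_a(0)|\le\delta$, then $|D_a/D_e|\le2\delta$.
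- Otherwise, $D_a/D_e$ lies in the closed disc of radius $\delta$ about $q_a(0)$, because the logarithm of a disc that avoids $0$ is convex.

In both cases $|D_a/D_e-q_a(0)|\le3\delta$. So the $e$-difference of $R(s,\lambda)$ equals $D_e(s,\lambda)(1+\vartheta)$, with $|\vartheta|\le3m\delta=0.15$. In particular, the coordinates of $R(s,\lambda)$ are distinct.

By this estimate and (B.1), the ratio of the $e$-differences of $\iota R(0,\lambda)$ and $R(1,\lambda)$ has positive real part. The segment between these two configurations thus stays in the configuration space. Append it to $R(\cdot,\lambda)$. At $\lambda=1$ only this segment remains, and we shrink it to its midpoint $r^\natural=\iota r^\natural$.

We have obtained a homotopy from $r$ to the constant path $r^\natural$, through paths whose endpoints are exchanged by $\iota$. This proves the assertion on signs.

**The homeomorphisms.** Take a large disc centred at $0$. Evaluation at $r^\natural$ is a fibration from the group of its homeomorphisms fixing the boundary to the configuration space of its interior [7].

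Lift the constant side of the homotopy square by the identity. Lift the side $s=0$ in any way starting from the identity, and lift the side $s=1$ by conjugating that lift with complex conjugation. The homotopy lifting property extends these three lifts to the square. Its fourth side is the family $h_s$. ∎

## Appendix C. Proof of Lemma 5.3

Let $\Delta_1\in\mathbb Z[b,t]$ be the squarefree part of $\Delta$, and let $\Delta_1'=\partial_t\Delta_1$. Consider values of $b$ for which $\Delta_1(b,\cdot)$ is squarefree. Near each root of $\Delta(b,\cdot)$, the function $\Delta_1$ is a local coordinate. On each branch of the curve, $P/\Delta$ is a Puiseux series in $\Delta_1$ whose exponents have denominators at most $M$.

The derivation $\vartheta=(\Delta_1/\Delta_1')\,d/dt$ multiplies $\Delta_1^q$ by $q$. Let
$$\mathcal D=\prod_q(\vartheta-q),$$
where $q$ runs over the rationals in $[0,N)$ with denominator at most $M$. There are at most $NM^2$ factors. Write
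$$\mathcal D(P/\Delta)=\sum_{j<M}R_j(t)\omega^j.$$

Suppose that $P/\Delta$ is bounded near the root. Then $\mathcal D(P/\Delta)=O(\Delta_1^N)=O(\Delta)$, and the discriminant formula shows that the $R_j$ have no pole there. Conversely, $\mathcal D$ removes no term with negative exponent. So $P\in H_b$ exactly when no $R_j$ has a pole at a root of $\Delta(b,\cdot)$.

The derivative $d\omega/dt=-p_t/p_\omega$ is a small polynomial divided by $\Delta$. Each application of $\vartheta-q$, followed by reduction modulo $p$, therefore adds at most $E$ to the degrees and $\tau E$ to the bitsizes. Hence, for some $k\le E$, the expressions $(\Delta\Delta_1')^kR_j$ are linear in the coefficients of $P$, with small polynomial coefficients in $(b,t)$.

The condition $P\in H_b$ says that these expressions are divisible by $\Delta^k$. The leading coefficient of $\Delta$ in $t$ is constant. Taking remainders thus gives a linear system of size at most $E$ whose entries are small polynomials in $b$. Cramer's rule provides a small basis of its kernel wherever a fixed nonzero minor of maximal order does not vanish. ∎
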